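# A Sum Rule for the Delay Gap between Connected and Non-Connected Vehicles: Max-Pressure Control of an Isolated Intersection near Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-pressure (MP) signal control can run on connected vehicle (CV) data alone, and simulations show that CVs then wait less than non-connected vehicles (NVs). We determine this delay gap for an isolated intersection with arbitrary phases, point queues, independent arrivals and no lost time, as demand approaches a generic point of the capacity boundary. Penetration rates may differ between movements, and the weight of a CV may be any nonnegative polynomial in its travel time and queue position, of the same degree on all movements. Although mean delays on the critical movements diverge, their gaps converge to explicit constants. For weights that ignore position, these constants obey a sum rule: multiplied by the CV flows, they add up to the number of critical movements minus one. Under homogeneous penetration, count-based and travel-time-based MP therefore have the same limiting average gap on the critical movements. The gap on a movement is proportional to the weight that a CV carries at the stop line, and a position-based weight removes it without changing any leading-order mean delay. The proof combines a sample-path analysis of the controller with an entropy bound on what the controller can remember about one vehicle.

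## 1. Introduction

Max-pressure (MP) control gives green to the phase whose movements carry the largest weighted backlog. It originates in packet scheduling (Tassiulas and Ephremides, 1992) and was brought to traffic signals by Varaiya (2013), whose Q-MP controller counts vehicles. Later variants weight vehicles by position (Li and Jabari, 2019) or by delay (Wu et al., 2018; Liu and Gayah, 2023). Al Asif et al. (2026) review the field.

Vehicle-level information comes from connected vehicles (CVs), which form only part of the traffic. Li et al. (2020) estimate the full queues from CV reports. Tan et al. (2025a) instead compute the pressure directly from the travel times of the CVs, in a controller called CV-MP. This approach has since been extended to transit priority (Tan et al., 2025b) and combined with other MP controllers (Zhu and Tan, 2026). The theory in these studies concerns queue stability.

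Tan et al. (2025a) also report a distributional effect. On a simulated corridor, CVs had a lower average delay than non-connected vehicles (NVs) under each of three MP controllers, and the difference was smallest under CV-MP. They attribute this to its use of delay information and leave the remaining disparity to future work. Other studies of signal equity treat differences between movements or the spread of individual delays (Wu et al., 2018; Liang et al., 2020; Riehl et al., 2026). *We know of no analytical result on how much time a vehicle saves by being visible to an MP controller, or on which feature of the controller determines the saving.*

Heavy-traffic theory does not settle the question. At load $1-\epsilon$, it describes MP queues at their leading order $1/\epsilon$ (Stolyar, 2004; Eryilmaz and Srikant, 2012). At that order, CVs and NVs in one lane have the same delay. Singh and Stolyar (2015) analyze unscaled queue differences, but for a scheduler that sees every customer. *The CV–NV gap is a bounded difference between two diverging means, and it is much smaller than the sampling error in the controller's own measurements.*

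This study computes the gap for an isolated point-queue intersection without lost time, when demand approaches a single facet of the admissible region. The movements that load this facet are called critical. The contributions are as follows.

- We obtain the limiting gap on every critical movement, with an error bound, for polynomial weights of a common degree and heterogeneous penetration rates (Theorem 1).
- For weights that ignore position, including Q-MP and CV-MP, we prove the sum rule
$$\sum_{i\text{ critical}}(\text{CV flow of }i)\times(\text{gap on }i)\ \longrightarrow\ (\text{number of critical movements})-1 .$$
The limit does not depend on link weights, penetration rates or the length of the decision step (Corollary 1.1).
- We give a position-based weight whose gap vanishes on the critical movements and whose leading-order delays equal those of CV-MP. In the basic split-phase model, the total delay is unchanged exactly (Theorem 2).

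## 2. Preliminaries

This section specifies the intersection and its dynamics. The main symbols are collected in Appendix A.

### 2.1 Intersection definition

The intersection has movements $i=1,\dots,n$. Each has its own first-in-first-out lane with unlimited storage, and the outgoing links are exits. The feasible signal states form an arbitrary set $S\subseteq\{0,1\}^n$. Time is divided into slots $t=0,1,\dots$, and the intersection starts empty. The saturated flow $c_i$ and the free-flow travel time $\bar\tau_i$ are positive integers, and $c$ is the diagonal matrix of the $c_i$.

In each slot, a vehicle enters movement $i$ with probability $\lambda_i$. It is a CV with probability $\xi_i\in(0,1)$. All these draws are independent. The vehicles of a movement are numbered $j=1,2,\dots$ in order of entry. Vehicle $j$ enters in slot $t_j^0$ and has *label* $\beta_j=1$ if it is a CV and $\beta_j=0$ otherwise. The entry slots and labels together are called the *input*.

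### 2.2 Traffic flow dynamics

Let $A_i(t)$ and $D_i(t)$ count the entries and discharges before slot $t$, and let $z_i=A_i-D_i$ be the queue. Under signal state $s(t)$,
$$d_i(t):=D_i(t+1)-D_i(t)=\min\{c_is_i(t),\ A_i(t+1-\bar\tau_i)-D_i(t)\}. \tag{1}$$
A vehicle discharged in slot $T$ has delay $W_j=T-t_j^0-\bar\tau_i$.

## 3. Methodology

We first define the class of controllers and then the two quantities through which a weight affects the result.

### 3.1 Generalized MP controller

Following the vehicle-level form of Tan et al. (2025a), a CV with link travel time $a$ and position $k$, counted from the stop line, receives weight $y_i(a,k)$. The movement weights and the signal decision are
$$w_i(t)=\sum_{j=D_i(t)+1}^{A_i(t)}\beta_j\,y_i\big(t-t_j^0,\ j-D_i(t)\big),\qquad s(t)\in\arg\max_{s\in S}\ w(t)^\top cs. \tag{2}$$
Decisions are taken at multiples of a fixed integer $T_0\ge1$ and held in between. Ties are broken by a fixed order on $S$.

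We call (2) a *polynomial MP controller of degree $\alpha\ge0$* if every $y_i$ is a nonzero polynomial of total degree $\alpha$ that is nonnegative on $[1,\infty)^2$. Q-MP on CV counts has constant $y_i>0$, and CV-MP has $y_i=a/\bar\tau_i$. A weight that depends on $k$ presumes that CVs can report their place in the queue. The controller of Li and Jabari (2019) is not in this class, because its weight is defined through a finite link length.

### 3.2 Effective queue and stop-line factor

Put $q=\alpha+1$ and let $\hat y_i$ be the homogeneous part of $y_i$ of degree $\alpha$. It is nonnegative on the quadrant. Define
$$b_i=\xi_i\int_0^1\hat y_i\Big(\frac{1-\eta}{\lambda_i},\eta\Big)\,d\eta>0,\qquad x_i=\Big(\frac{w_i}{b_i}\Big)^{1/q},\qquad \sigma_i=\frac{\xi_i\,\hat y_i(1/\lambda_i,0)}{q\,b_i}. \tag{3}$$

A long queue has $w_i\approx b_iz_i^q$, so the *effective queue* $x_i$ is the queue length that the controller perceives. The *stop-line factor* $\sigma_i$ compares the weight of a CV at the stop line with the increase in $w_i$ caused by $1/\xi_i$ additional queued vehicles. If $\hat y_i$ does not depend on position, then $\sigma_i=1$. If $\hat y_i(a,0)\equiv0$, then $\sigma_i=0$.

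## 4. Delay Gap near Capacity

After the definitions, Section 4.2 shows that the controller keeps the effective queues in fixed proportions. Section 4.3 examines how delays respond to labels. Sections 4.4 and 4.5 contain the theorems.

### 4.1 Definitions

**Definition 1 (Near-capacity demand).** The admissible demand region is
$$\Lambda=\{\lambda\succeq0:\lambda\preceq c\bar s\text{ for some }\bar s\in\operatorname{conv}S\}.$$
Fix $\lambda^*\in(0,1)^n$ in the relative interior of a facet of $\Lambda$, and let $\lambda=(1-\epsilon)\lambda^*$. Let $\nu\succeq0$ be the normal of this facet, scaled so that $\nu^\top\lambda^*=\max_{s\in S}\nu^\top cs=1$. Movement $i$ is *critical* if $\nu_i>0$, and $n_c$ is the number of critical movements. The *workload* is $V=\nu^\top z$.

The facet condition excludes only a set of boundary points of surface measure zero. At a two-phase intersection, the critical movements are the most heavily loaded movement of each phase. If all movements conflict, all are critical. We also define
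$$v_i=\frac{(\nu_i/b_i)^{1/q}}{\sum_h\nu_h(\nu_h/b_h)^{1/q}},\qquad \pi_i=\nu_iv_i,\qquad\text{so that}\quad\sum_i\pi_i=1. \tag{4}$$
Lemma 4 will identify $\pi_i$ as the share of the workload held on movement $i$.

**Definition 2 (Delay gap).** Let $\Delta_i(t)$ be the expected delay of a vehicle entering movement $i$ in slot $t$ given that it is an NV, minus the same expectation given that it is a CV. The *delay gap* is $\Delta_i=\langle\Delta_i(t)\rangle$, where $\langle f\rangle=\lim_H H^{-1}\sum_{t<H}f(t)$. The mean delay $\bar W_i$ of all vehicles of the movement is averaged in the same way.

The averaged quantities are bounded in $t$ by Lemma 3. Limits may be taken along any sequence of horizons on which they exist, and the results hold for every such sequence.

Throughout, $\epsilon$ is sufficiently small and $\ell=\log(1/\epsilon)$. Constants $C$, including those in $O(\cdot)$, depend only on the intersection, the controller, $\xi$ and $\lambda^*$. The symbol $o(\cdot)$ refers to $\epsilon\to0$ unless stated otherwise.

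**Definition 3 (Regular input).** Let $J_t(L)=\{t'\ge0:|t'-t|\le(L/\epsilon)^5\}$. The input is *$L$-regular at $t$* if, for every movement $i$ and every interval of $p$ slots in $J_t(L)$, the numbers of entering vehicles and CVs are within $L\sqrt p$ of $\lambda_ip$ and $\xi_i\lambda_ip$, respectively. Let $\mathcal R_t(L)$ be the event that the input is $2^rL$-regular at $t$ for all integers $r\ge0$, and write $\mathcal R_t=\mathcal R_t(\ell)$.

Hoeffding's inequality bounds the probability of each violation by $2e^{-2L^2}$. For $L\ge\ell$, a union bound gives
$$\mathbb P\big(\mathcal R_t(L)^c\big)\le\sum_{r\ge0}C(2^rL/\epsilon)^{10}e^{-2\cdot4^rL^2}\le e^{-L^2}. \tag{5}$$

**Definition 4 (Lyapunov functions).** With $u=\nu^\top x$, let
$$\Phi(x)=\sum_i\frac{b_ix_i^{q+1}}{q+1},\qquad\Psi(x)=\Phi(x)-\Phi(uv),\qquad g=\nabla\Psi(x).$$

We have $\nabla\Phi(x)=w$. By (4), $\nabla\Phi(uv)=\theta\nu$ for some $\theta\ge0$. Hence $g=w-\theta\nu$, that is, $g_i=b_i\big(x_i^q-(uv_i)^q\big)$. Since $\nu^\top(x-uv)=0$, Taylor's formula and convexity give
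$$\frac1C\sum_i(x_i-uv_i)^2\max\{x_i,uv_i\}^\alpha\ \le\ \Psi(x)\ \le\ g^\top(x-uv)\ \le\ C|g|^{1+1/q}. \tag{6}$$
The last step uses $|g_i|\ge b_i|x_i-uv_i|^q$.

### 4.2 Balance of the effective queues

Concentration of MP queues near a ray is known as state space collapse (Stolyar, 2004). We need a quantitative version for weights built from sampled vehicles. As in Sharifnassab et al. (2020), the argument is carried out on individual sample paths.

For an integer $0\le D\le A_i(t')$, let $x_i(t',D)$ be the effective queue obtained from (2) and (3) with $D$ in place of $D_i(t')$, and let $z=A_i(t')-D$. Given $t$ and $L$, call $(t',D)$ an *inner pair* if $t'\in J_t(3L/4)$ and $z\le(L/\epsilon)^4$.

**Lemma 1 (Effective queue).** *Let the input be $L$-regular at $t$, with $L\ge\ell$. Every inner pair satisfies*
$$|x_i(t',D)-z|\le CL\sqrt{z+L^2}. \tag{7}$$
*If two inner pairs satisfy $|t''-t'|\le m$ and $|D''-D'|\le m$, where $m\ge L^2$, then*
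$$x_i(t'',D'')-x_i(t',D')=\lambda_i(t''-t')-(D''-D')+O(L\sqrt m). \tag{8}$$

*Proof of Lemma 1.* Drop the index $i$ and put $\bar z=z+L^2$. All vehicles counted by an inner pair entered during $J_t(L)$. Indeed, either that window starts at $0$, or its part before $t'$ contains more than $(L/\epsilon)^4$ entries.

By regularity, an interval in this window with $N$ entries has length $O(N+L^2)$. Hence $\sum(\beta_j-\xi)=O(L\sqrt{N+L^2})$ over any $N$ consecutive counted vehicles, and each counted vehicle satisfies
$$e_j:=(t'-t_j^0)-\frac{A(t')-j}{\lambda}=O(L\sqrt{\bar z}).$$

Let $f_j=\hat y\big((A(t')-j)/\lambda,\ j-D\big)$. Then $\hat y(t'-t_j^0,j-D)=f_j+e_j\tilde f_j$. Here the divided difference $\tilde f_j$ is a polynomial of degree $\alpha-1$ in $t'-t_j^0$, $A(t')-j$ and $j-D$, and is zero if $\alpha=0$. Therefore $w=bz^q+\mathcal E$, with
$$\mathcal E=\sum_j(\beta_j-\xi)f_j+\sum_j\beta_je_j\tilde f_j+O(\bar z^\alpha). \tag{9}$$
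The last term collects the lower-order part of $y$ and the error of the Riemann sum for $b$.

The sequence $f_j$ has maximum and total variation $O(\bar z^\alpha)$. Summation by parts in the first sum, and a termwise bound in the second, give $\mathcal E=O(L\bar z^{\alpha+1/2})$. If $z\ge L^2$, then $|x-z|\le|\mathcal E|/(bz^\alpha)$. If $z<L^2$, then $x=O(L^2)$. This proves (7).

Regularity gives (8) with $z$ in place of $x$, so it remains to show that $x-z$ changes by $O(L\sqrt m)$. If $z\le C_1m$, this follows from (7). Suppose that $z>C_1m$, with $C_1$ large.

The vehicles counted by only one of the two pairs form at most two runs, each of length at most $m$. They contribute $O(L\sqrt m\,z^\alpha+Lmz^{\alpha-1/2})$ to (9). For the common vehicles:

- the change in $f_j$ has maximum and total variation $O(mz^{\alpha-1})$;
- the change in $e_j$ is $O(L\sqrt m)$;
- the change in $\tilde f_j$ is $O(mz^{\alpha-2})$.

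Thus $\mathcal E$ changes by $O(L\sqrt m\,z^\alpha+Lmz^{\alpha-1/2})=O(L\sqrt m\,z^\alpha)$.

Finally, $x-z=(z^q+\mathcal E/b)^{1/q}-z$. On the segment between the two values of $(z,\mathcal E)$, we have $|\mathcal E|/(bz^q)\le CL/\sqrt z\le1/2$. There the partial derivative in $\mathcal E$ is $O(z^{-\alpha})$, and that in $z$ is $O(L/\sqrt z)$. As $z$ changes by at most $2m$, (8) follows. ∎

**Lemma 2 (Drift).** *Let the input be $L$-regular at $t$, with $L\ge\ell$, and let $m\ge L^2$ be an integer. Suppose that the actual states form inner pairs at all nonnegative times in $[t'-T_0,t'+m]$. With $X=|x(t')|+m$, the increments of $\Phi$ and $\Psi$ from $t'$ to $t'+m$ satisfy*
$$\delta\Phi\le-\big(\epsilon m/C-CL\sqrt m\big)|w(t')|+CX^\alpha m^2, \tag{10}$$
$$\delta\Psi\le-\big(m/C-CL\sqrt m\big)|g(t')|+CX^\alpha m^2. \tag{11}$$

*Proof of Lemma 2.* Consider a decision time, and let $w_\perp$ be the component of $w$ orthogonal to $\nu$. The facet contains a relative ball around $\lambda^*$, and $w\succeq0$. So the chosen state $s$ satisfies
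$$w^\top(\lambda^*-cs)\le-|w_\perp|/C.$$
Since $\nu^\top(x-uv)=0$, one critical coordinate of $g$ is nonnegative and one is nonpositive. As $g-w_\perp$ is a multiple of $\nu$, this implies $|g|\le C|w_\perp|$. Using $\nu^\top(\lambda^*-cs)\ge0$ and $\lambda=(1-\epsilon)\lambda^*$, we obtain
$$w^\top(\lambda-cs)\le-\epsilon|w|/C,\qquad g^\top(\lambda-cs)\le-|g|/C. \tag{12}$$

By (8), $x$ varies by $O(m)$ over the interval. The Hessians of $\Phi$ and $\Psi$ are $O(X^\alpha)$ there, so their gradients vary by $O(X^\alpha m)$. For $F\in\{\Phi,\Psi\}$, Taylor's formula and (8) give
$$\delta F\le\sum_{p=t'}^{t'+m-1}\nabla F_p^\top\big(\lambda-d(p)\big)+CL\sqrt m\,|\nabla F(x(t'))|+CX^\alpha m^2,$$
where $\nabla F_p$ is the gradient at the decision time governing slot $p$.

If $d_i(p)<c_is_i(p)$, then $z_i=O(1)$ at that decision time, so $(\nabla F_p)_i\le w_i\le CL^{2q}\le CX^\alpha m$. We may therefore replace $d(p)$ by $cs(p)$ within the stated error. Applying (12) completes the proof. ∎

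**Lemma 3 (Queue and delay bounds).** *On $\mathcal R_t(L)$, with $L\ge\ell$, we have $|z(t')|\le C_0L^2\epsilon^{-3}$ for $t'\in J_t(L/2)$. Every vehicle entering during $J_t(L/4)$ has delay $O(L^2\epsilon^{-3})$.*

*Proof of Lemma 3.* Let $t_*$ be the first time in $J_t(2L/3)$, and assume for now that $|z(t_*)|\le4C_0L^2\epsilon^{-3}$. Take $m=\lceil C_1L^2\epsilon^{-2}\rceil$ with $C_1$ large, and use the norm $\|x\|=\Phi(x)^{1/(q+1)}$.

By (10), a step of $m$ slots lowers $\|x\|$ by at least $\epsilon m/C$ whenever $\|x\|\ge C_2m/\epsilon$. Within any step, $\|x\|$ changes by $O(m)$. By induction over steps from $t_*$, the states remain inner through $J_t(2L/3)$, and $\|x\|\le C_3m/\epsilon$ after a transient of $O(C_0L^2\epsilon^{-4})$ slots.

There is no transient if $t_*=0$. Otherwise it ends before $J_t(L/2)$ begins. The constants $C_1,C_2,C_3$ do not depend on $C_0$, so (7) gives the queue bound once $C_0$ is large enough.

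The assumption on $z(t_*)$ is supplied by the same bound with $2L$ in place of $L$. It holds trivially at level $2^rL$ for large $r$, where $t_*=0$. Downward induction on $r$ removes the assumption.

Finally, a vehicle that is still present $p$ slots after entry has at least $\lambda_ip-L\sqrt p$ vehicles in its lane. This gives the delay bound. ∎

Suppose that a random variable $F\ge0$ is at most $(L/\epsilon)^C$ on $\mathcal R_t(L)$ for every $L\ge\ell$. Splitting $\mathcal R_t^c$ along the increasing events $\mathcal R_t(2^r\ell)$ and using (5) gives
$$\mathbb E[F;\mathcal R_t^c]\le\sum_{r\ge1}(2^r\ell/\epsilon)^Ce^{-4^{r-1}\ell^2}\le\epsilon. \tag{13}$$
In particular, for fixed $\epsilon$, all moments of queues and delays are bounded in $t$.

**Lemma 4 (Balance).** *On $\mathcal R_t$, at every time $t'\in J_t(\ell/4)$,*
$$|z-Vv|\le C\ell^3(V+1)^{1-1/(2q)}. \tag{14}$$
*If also $V(t')\ge\ell^4$, then*
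$$x_i=v_iu+O\big(\ell^3V^{\alpha/(2q)}\big)\ \text{ for critical }i,\qquad\text{and}\qquad\nu^\top d(t')=1. \tag{15}$$

*Proof of Lemma 4.* Take $m=\lceil\ell^3\rceil$ and $X=|x|+m$. Call a time *balanced* if $|g|\le C_1X^\alpha m$. For $C_1$ large, all times before $m$ are balanced. Moreover, (11) gives $\delta\Psi\le-m|g|/C$ at every unbalanced time in $J_t(\ell/2)$. By (6), the quantity $\Theta=\Psi^{1/(q+1)}$ then falls by at least $m/C$ in the next $m$ slots.

Go back from $t'$ in steps of $m$. Lemma 3 gives $\Theta=O(\ell^2\epsilon^{-3})$, so we meet a balanced time before leaving $J_t(\ell/2)$. Let $t''\le t'$ be the first one met, and put $\Gamma=(X(t'')^\alpha m)^{1/q}\ge m$.

By (6) and (11), $\Theta=O(\Gamma)$ at $t''$ and at $t''+m$. All further steps up to $t'$ lower $\Theta$ by at least $m/C$. Hence $\Theta(t')\le C\Gamma$ and $t'-t''\le C\Gamma$. It follows that $X(t'')\le X(t')+C\Gamma$, and Young's inequality gives $X(t'')\le CX(t')$. Thus, at time $t'$,
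$$\Psi\le C(X^\alpha m)^{1+1/q}. \tag{16}$$

The lower bound in (6) is at least $|x-uv|^{q+1}/C$. So $|x-uv|\le CX^{\alpha/q}m^{1/q}$. Young's inequality and (7) now give $X\le C(u+m)\le C(V+m)$, and (14) follows from (7).

If $V\ge\ell^4$, then $u=(1+o(1))V$ and $|x-uv|=o(V)$. For critical $i$, (6) and (16) give $(x_i-uv_i)^2\le CV^{\alpha/q}m^2$, which is the first part of (15).

At the latest decision time, $x$ differs from $x(t')$ by $O(\ell^2)$. The direction of $w$ is then within $o(1)$ of that of $\nu$. Since $S$ is finite, the chosen state has $\nu^\top cs=1$. All critical queues are long, so $d_i=c_is_i$ for each of them. ∎

**Lemma 5 (Workload).** *Let $V_0=\epsilon^{-1/3}$ and $\Sigma=\sum_i\nu_i^2\lambda_i(1-\lambda_i)$. Then*
$$\langle\mathbb P(V<V_0)\rangle=O(\epsilon V_0),\qquad\langle\mathbb EV\rangle=\frac{\Sigma}{2\epsilon}+O(\ell^4). \tag{17}$$
*On $\mathcal R_t\cap\{V(t)<V_0\}$, a vehicle entering a critical movement in slot $t$ has delay $O(V_0)$.*

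*Proof of Lemma 5.* We use the drift method of Eryilmaz and Srikant (2012). Write $V(t+1)=V(t)+\chi+U$. The unused capacity $U=1-\nu^\top d(t)\in[0,1]$ is determined by the past. The term $\chi=\nu^\top(A(t+1)-A(t))-1$ is bounded and independent of the past, with mean $-\epsilon$ and variance $\Sigma$. Averaging gives $\langle\mathbb EU\rangle=\epsilon$.

The function $\phi(V)=(2V_0-V)_+^2$ is convex and nonincreasing, and is exactly quadratic below $2V_0$. Its expected increment is therefore at least $\Sigma\,\mathbb P(V<V_0)-CV_0\,\mathbb EU$. Averaging proves the first estimate.

The expected increment of $V^2$ is
$$-2\epsilon\,\mathbb EV+2\,\mathbb E[VU]+\Sigma+O(\epsilon+\mathbb EU).$$
By (15) and (13), $\mathbb E[VU]\le\ell^4\,\mathbb EU+\epsilon$. Averaging proves the second estimate.

For the last claim, (15) shows that $U=0$ whenever $V\ge V_0$ in $J_t(\ell/4)$. Hence $V(t+p)\le V_0+C\ell\sqrt p$ in that window. While the vehicle is present on movement $i$, we also have $V(t+p)\ge\nu_i(\lambda_ip-\ell\sqrt p)$. So $p=O(V_0)$. ∎

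### 4.3 Response of delay to connectivity

Lemma 4 suggests the answer. One extra CV near the stop line lengthens the effective queue by $\sigma_i/\xi_i$. The controller passes a share $1-\pi_i$ of this excess to the other movements, which should advance the vehicle by about
$$\kappa_i:=\frac{\sigma_i(1-\pi_i)}{\xi_i(\lambda_i+\epsilon v_i)} \tag{18}$$
slots. However, the error in (15) is larger than this effect. We therefore relabel a whole block of vehicles, for which the effect exceeds the error, and recover the single-vehicle effect afterwards.

Fix a critical movement $i$ and a time $t$ with $V=V(t)\ge V_0$. The *block* at $t$ consists of the vehicles entering movement $i$ in slots $t,\dots,t+B-1$, where $B=\lfloor V^{1-1/(2q)}\rfloor$. For a block vehicle $j$, let $K_j$ be the number of CVs among $j$ and the block vehicles behind it.

**Lemma 6 (Linear response).** *Take two inputs in $\mathcal R_t$ that differ only in the labels of the block, and mark the second by primes. Under both inputs, every block vehicle $j$ is still present at time $t+B$ and has delay $O(V)$. Moreover,*
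$$\big|(W_j'+\kappa_iK_j')-(W_j+\kappa_iK_j)\big|\le C\ell^3V^{-1/(8q)}\sqrt B. \tag{19}$$

*Proof of Lemma 6.* **Discharge time.** By Lemma 3, the interval $I=[t,t+2v_iV/\lambda_i]$ lies in $J_t(\ell/4)$. Since $\nu^\top d\le1$, regularity keeps the workload above $V-O(\epsilon V+\ell\sqrt V)\ge\ell^4$ on $I$. Lemma 4 then gives, throughout $I$ and for both inputs,
$$\nu^\top d=1,\qquad V(t')=(1+o(1))V,\qquad z_i(t')=(1+o(1))v_iV.$$
After entering, vehicle $j$ is present exactly as long as $A_i(t')-j<z_i(t')$. Its discharge slots $T$ and $T'$ under the two inputs are therefore both $t+(1+o(1))v_iV/\lambda_i$. As $B=o(V)$, this proves the first assertion. Also $1\le j-D_i(T)\le c_i$, so regularity and (7) give
$$\lambda_i(T-t_j^0)=x_i(T)+O(\ell\sqrt V). \tag{20}$$

**Effect on the effective queue.** Hold $T$ and $D_i(T)$ fixed and replace the labels by the primed ones. Let $\zeta$ be the resulting change in $x_i$. The change in $w_i$ is
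$$\sum_l(\beta_l'-\beta_l)\,y_i\big(T-t_l^0,\ l-D_i(T)\big).$$
The sum runs over the block vehicles $l\ge j$ and at most $c_i$ others.

Sums of $\beta_l'-\beta_l$ over consecutive vehicles are at most $2\ell\sqrt B$ in absolute value. The coefficients have total variation $O(BV^{\alpha-1})$. By (20), the coefficient of vehicle $j$ is $\hat y_i(1/\lambda_i,0)\,x_i(T)^\alpha+O(\ell V^{\alpha-1/2})$. Summation by parts, followed by linearization of $w_i=b_ix_i^q$, gives
$$\zeta=\frac{\sigma_i}{\xi_i}(K_j'-K_j)+O\Big(\ell^2+\frac{\ell B^{3/2}}V\Big),\qquad\zeta=O(\ell\sqrt B). \tag{21}$$

**Reaction of the controller.** Put $\tau=T'-T=W_j'-W_j$, and put $\delta_h=D_h'(T')-D_h(T)$ for each critical movement $h$. Then $\delta_i=O(1)$. The two systems agree at time $t$ and have $\nu^\top d=1$ on $I$, so $\sum_h\nu_h\delta_h=\tau$.

Let $M=\max\{\ell^2,|\tau|,\max_h|\delta_h|\}$. Applying (8) to the primed input gives
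$$x_h'(T')-x_h(T)=\lambda_h\tau-\delta_h+\zeta\,\mathbf 1_{\{h=i\}}+O(\ell\sqrt M). \tag{22}$$
Multiplying by $\nu_h$ and summing yields
$$u'(T')-u(T)=-\epsilon\tau+\nu_i\zeta+O(\ell\sqrt M).$$
By (15), the left side of (22) equals $v_h\big(u'(T')-u(T)\big)+O(\varrho)$, where $\varrho=\ell^3V^{\alpha/(2q)}$. Taking $h=i$, we obtain
$$(\lambda_i+\epsilon v_i)\,\tau=-(1-\pi_i)\zeta+O(\ell\sqrt M+\varrho). \tag{23}$$

The other equations in (22) then bound each $|\delta_h|$ by $C(|\zeta|+\ell\sqrt M+\varrho)$. Hence $M=O(|\zeta|+\varrho)=O(\ell\sqrt B)$. Combining (21) and (23),
$$\tau+\kappa_i(K_j'-K_j)=O\big(\ell^{3/2}B^{1/4}+\varrho+\ell B^{3/2}/V\big).$$
Divided by $\sqrt B$, the three terms are $O(\ell^{3/2}V^{-1/8})$, $O(\ell^3V^{-1/(4q)})$ and $O(\ell V^{-1/(2q)})$. This proves (19). ∎

The error in (19) is still large compared with one slot. The next lemma will show that it is almost uncorrelated with the vehicle's own label. It is a sequential form of the principle that mutual information bounds selection bias (Russo and Zou, 2020).

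**Lemma 7 (Information bound).** *Let $\beta_1,\dots,\beta_N$ be independent Bernoulli($\xi$) variables, and let $Y$ be a function of them with at most $P$ values. If each $R_j$ is a function of $(Y,\beta_1,\dots,\beta_{j-1})$ and $|R_j|\le R$, then*
$$\sum_{j=1}^N\big|\mathbb E[(\beta_j-\xi)R_j]\big|\le R\sqrt{\tfrac12N\log P}.$$

*Proof of Lemma 7.* Let $p_j=\mathbb P(\beta_j=1\mid Y,\beta_1,\dots,\beta_{j-1})$. The $j$th term is at most $R\,\mathbb E|p_j-\xi|$. Pinsker's inequality and independence bound $2\,\mathbb E(p_j-\xi)^2$ by the conditional mutual information $I(\beta_j;Y\mid\beta_1,\dots,\beta_{j-1})$. By the chain rule, these quantities sum to the entropy of $Y$, which is at most $\log P$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 4.4 Limiting gap and sum rule

**Theorem 1 (Limiting delay gap).** *Consider the intersection of Section 2 under a polynomial MP controller of degree $\alpha$, with demand as in Definition 1. As $\epsilon\to0$, every critical movement $i$ satisfies*
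$$\xi_i\lambda_i\Delta_i=\sigma_i(1-\pi_i)+O\big(\epsilon^{1/(25(\alpha+1))}\big), \tag{24}$$
*where $\sigma_i$ and $\pi_i$ are given by (3) and (4).*

*Proof of Theorem 1.* If vehicle $j$ enters movement $i$ in slot $t$, put
$$G_t=(\xi_i-\beta_j)W_j-\kappa_i\xi_i(1-\xi_i).$$
If no vehicle enters, put $G_t=0$. Then
$$\mathbb EG_t=\lambda_i\xi_i(1-\xi_i)\big(\Delta_i(t)-\kappa_i\big). \tag{25}$$

Partition time into consecutive intervals, starting at $0$. An interval starting at $t$ is *long*, with the length $B$ of the block at $t$, if $V(t)\ge V_0$. Otherwise it is *short*, with length one. Whether an interval starts at $t$, and its length, depend only on the input before $t$.

**What the controller remembers.** Consider a long interval starting at $t$. Condition on the input before $t$ and on all later input except the labels of the block. Denote this information by $\mathcal G$. Number the block vehicles $1,\dots,N$, where $N\le B$. Given $\mathcal G$, their labels are independent Bernoulli($\xi_i$) variables.

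Let $Y$ consist of the discharge vector $D(t+B)$, the signal state $s(t+B-1)$, and the integers
$$\sum_{l=1}^N\beta_l\,(t_l^0-t)^p\,l^r,\qquad p,r\ge0,\quad p+r\le\alpha. \tag{26}$$
Given $\mathcal G$, the statistic $Y$ takes at most $B^C$ values.

Call a labeling of the block *regular* if it places the input in $\mathcal R_t$. We claim that two regular labelings with the same $(Y,\beta_1,\dots,\beta_{j-1})$ have the same $K_j$ and the same $W_j$.

Indeed, the sums (26) restricted to $l\ge j$ agree, and $K_j$ is one of them. By Lemma 6, vehicle $j$ is present at time $t+B$ in both systems. While it remains, so do all vehicles behind it. Because $y_i$ is a polynomial, the block vehicles $l\ge j$ then contribute to (2) only through the restricted sums. By induction from time $t+B$, the two systems have the same weights, signals and discharges, up to and including the slot in which $j$ leaves. This proves the claim.

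**Long intervals.** Suppose that a regular labeling exists. Fix one, and let $W_j^\circ$ be its value of $W_j+\kappa_iK_j$. By the claim, there is a function $R_j$ of $(Y,\beta_1,\dots,\beta_{j-1})$ such that
$$W_j=W_j^\circ-\kappa_iK_j+R_j\quad\text{for every regular labeling}. \tag{27}$$
Set $R_j=0$ at arguments that no regular labeling attains. Then $|R_j|$ is always bounded by the right side of (19), and the right side of (27) is always $O(V)$.

We have $\mathbb E[(\xi_i-\beta_j)W_j^\circ\mid\mathcal G]=0$ and $\mathbb E[(\beta_j-\xi_i)K_j\mid\mathcal G]=\xi_i(1-\xi_i)$. Lemma 7 handles $R_j$, and we obtain
$$\Big|\mathbb E\Big[\sum_{t'=t}^{t+B-1}G_{t'}\,\Big|\,\mathcal G\Big]\Big|\le C\ell^3V^{-1/(8q)}B\sqrt{\log B}+\mathbb E\Big[\mathbf 1_{\mathcal R_t^c}\sum_{j=1}^N(W_j+CV)\,\Big|\,\mathcal G\Big]. \tag{28}$$
If no regular labeling exists, the second term alone is a bound.

Since $B\le V$ and $V\ge\epsilon^{-1/3}$, the first term is at most $C\ell^4\epsilon^{1/(24q)}B$. By Lemma 3 and (13), the second term contributes at most $\epsilon$ in expectation for each possible starting time $t$.

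**Short intervals.** By Lemma 5 and (13), the expected contribution of a short interval at $t$ is at most $CV_0\,\mathbb P(V(t)<V_0)+\epsilon$ in absolute value. By (17), this has time average $O(\epsilon V_0^2)=O(\epsilon^{1/3})$.

**Summation.** Add these bounds over the intervals starting before a horizon $H$. As $V(t)\le Ct$, the last interval overshoots $H$ by $O(H^{1-1/(2q)})$ slots. Since $\sup_t\mathbb E|G_t|<\infty$, the overshoot does not affect the average as $H\to\infty$. Hence
$$|\langle\mathbb EG_t\rangle|\le C\big(\ell^4\epsilon^{1/(24q)}+\epsilon^{1/3}\big).$$
Together with (25) and (18), this proves (24). ∎

**Corollary 1.1 (Sum rule).** *Under the assumptions of Theorem 1, suppose that no $\hat y_i$ depends on position, as is the case for Q-MP and CV-MP. Then*
$$\lim_{\epsilon\to0}\ \sum_{i\ \mathrm{critical}}\xi_i\lambda_i\Delta_i=n_c-1. \tag{29}$$

*Proof of Corollary 1.1.* Every $\sigma_i$ equals one, and the $\pi_i$ of the critical movements sum to one. ∎

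**Remark 1 (Why an integer appears).** The controller cannot reduce the workload, but it can distribute it among the critical movements. The numbers $1-\pi_i$ are the diagonal entries of the projection $x\mapsto x-v\nu^\top x$ on these movements. Their sum is its rank, $n_c-1$. This parallels the identity between a sum of covariances and the degrees of freedom of a statistical fit (Efron, 2004).

### 4.5 Removing the gap

By Corollary 1.1, changing link weights or the power of travel time can only move the CV advantage between critical movements. Reducing the sum in (29) requires a smaller stop-line factor.

**Theorem 2 (Vanishing gap without loss of efficiency).**

*(a) In the setting of Theorem 1, the weight $y_i=k/(\lambda_i^*\bar\tau_i)$ gives $\Delta_i\to0$ on every critical movement. On every movement, it gives the same limit of $\epsilon\bar W_i$ as CV-MP.*

*(b) Suppose that $S$ consists of the $n$ unit vectors and that $c_i=\bar\tau_i=T_0=1$. For every input and every $t$, the total queue $\sum_iz_i(t)$ is the same under all controllers (2) with strictly positive weights and a common tie-breaking order. In particular, $y_i=k$ has exactly the same overall mean delay as Q-MP and CV-MP, and all its gaps tend to zero under Definition 1.*

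*Proof of Theorem 2.* (a) For any polynomial MP controller, (13), (14), (17) and Jensen's inequality give $\langle\mathbb Ez_i\rangle=v_i\Sigma/(2\epsilon)+o(1/\epsilon)$. Vehicle $j$ is counted in $z_i$ for $W_j+\bar\tau_i$ slots, and delays have uniformly bounded moments. So Little's law $\langle\mathbb Ez_i\rangle=\lambda_i(\bar W_i+\bar\tau_i)$ holds, and
$$\bar W_i=\frac{v_i\Sigma}{2\lambda_i\epsilon}+o(1/\epsilon). \tag{30}$$
For both the stated weight and CV-MP, $q=2$ and $b_i\to\xi_i/(2\lambda_i^*\bar\tau_i)$. The limits of $v$ therefore coincide. The stated weight has $\sigma_i=0$, so Theorem 1 gives $\Delta_i\to0$.

(b) Call a queued vehicle *escorted* if it is a CV or has a CV behind it. We show by induction that any two such controllers have the same set of unescorted vehicles and the same number of escorted ones.

If that number is positive, each controller serves a lane containing a CV. It discharges one escorted vehicle and changes the status of no other vehicle. If the number is zero, the two states are identical, all weights vanish, and the decisions agree. In either case, new entries affect both systems in the same way. This proves the invariance.

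The last assertion follows from Little's law and Theorem 1, since all movements are critical and $y_i=k$ has $\sigma_i=0$. ∎

**Remark 2 (Non-critical movements).** These movements have $v_i=0$, so by (30) they carry a vanishing fraction of the total delay. Their gaps are not determined by Theorem 1.

## 5. Evaluation

This section evaluates the limits of Section 4. The numbers are values of the formulas, not simulation results.

### 5.1 Homogeneous penetration rates

Let all movements have penetration rate $\xi$. By (29), the flow-weighted average gap on the critical movements tends to
$$\frac{n_c-1}{\xi\sum_{i\ \mathrm{critical}}\lambda_i^*}$$
under both Q-MP and CV-MP. This is $n_c-1$ mean headways of the combined CV stream on those movements. When the critical flows total 1800 veh/h, the limits are as follows.

| Critical movements | $\xi=0.1$ | $\xi=0.2$ | $\xi=0.5$ |
|---|---|---|---|
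| 2 | 20 s | 10 s | 4 s |
| 3 | 40 s | 20 s | 8 s |
| 4 | 60 s | 30 s | 12 s |

The equality does not contradict the smaller gap that Tan et al. (2025a) measured for CV-MP. Their experiment has several intersections, finite links, lost time and time-varying demand, and it averages over all movements. Our result shows that travel-time weighting by itself does not reduce the average gap on the critical movements near capacity.

### 5.2 Heterogeneous penetration rates

Consider two conflicting approaches that have the same limiting flow $\lambda$ and differ only in their penetration rates. Theorem 1 gives
$$\Delta_i^{\text{Q-MP}}\to\frac1{\lambda(\xi_1+\xi_2)},\qquad\Delta_i^{\text{CV-MP}}\to\frac1{\lambda\big(\xi_i+\sqrt{\xi_1\xi_2}\big)}.$$
Averaged over the two approaches, the CV-MP gap exceeds the Q-MP gap by the factor $(\xi_1+\xi_2)/(2\sqrt{\xi_1\xi_2})\ge1$. For 900 veh/h per approach and rates of 0.3 and 0.15, Q-MP gives 8.9 s on both approaches, while CV-MP gives 7.8 s and 11.0 s.

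The comparison between the approaches favors CV-MP. By (30), the ratio $\bar W_2/\bar W_1$ tends to $\xi_1/\xi_2$ under Q-MP and to $\sqrt{\xi_1/\xi_2}$ under CV-MP. In this example, travel-time weighting reduces the leading-order inequality between the roads and increases the average CV advantage within a road.

## 6. Conclusion and Future Work

This study determined how much time a vehicle saves by being connected at an isolated MP-controlled intersection near a generic point of capacity. For polynomial weights of a common degree, in a point-queue model without lost time, we proved that: i) *the gap on a critical movement converges to $\sigma_i(1-\pi_i)$ mean CV headways of that movement;* ii) *for weights that ignore position, these coefficients sum to the number of critical movements minus one;* and iii) *a position-based weight removes these gaps at no leading-order cost in delay.*

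Several questions remain open. First, the error bound in Theorem 1 is probably far from sharp, and it does not certify the formulas at ordinary loads. Second, when several capacity constraints bind at once, Remark 1 suggests that the sum in (29) is $n_c$ minus the rank of those constraints, but we have not proved this. Third, non-critical movements, lost time and finite storage need separate treatment. Finally, in a network a CV can gain places at each merge, so the advantage over a whole trip need not be the sum of the single-intersection values.

## Appendix A. List of important variables

| Symbol | Meaning |
|---|---|
| $\lambda_i,\ \xi_i$ | flow and penetration rate of movement $i$ |
| $c_i,\ \bar\tau_i,\ T_0$ | saturated flow, free-flow travel time, decision step |
| $t_j^0,\ \beta_j,\ W_j$ | entry slot, label and delay of vehicle $j$ |
| $A_i,\ D_i,\ z_i$ | cumulative entries, cumulative discharges, queue |
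| $y_i,\ \hat y_i$ | vehicle weight and its leading part |
| $\alpha,\ q$ | degree of the weights, and $q=\alpha+1$ |
| $w_i,\ x_i,\ \sigma_i$ | movement weight, effective queue, stop-line factor |
| $\epsilon,\ \ell$ | spare capacity, and $\ell=\log(1/\epsilon)$ |
| $\nu,\ V,\ n_c$ | facet normal, workload, number of critical movements |
| $v_i,\ \pi_i$ | queue per unit workload, and workload share |
| $\Delta_i,\ \bar W_i$ | delay gap and mean delay |
| $\mathcal R_t$ | event that the input is regular around time $t$ |
| $B,\ K_j$ | block length, and number of block CVs from vehicle $j$ on |
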